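# Tame Neuro-Relational Programs with Order: Locality for Domain-Independent Analytic Queries and Order Elimination for Polynomial Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-Relational Programs (NRPs) with ReLU transformations capture uniform TC⁰ over ordered classical databases. A linear order thus lets them compute non-local queries, and it turns inexpressibility into an open problem of circuit complexity. We show that the picture changes for queries that depend analytically on real-valued embeddings. We study exact computation by ordered NRPs with *tame*, that is, countably piecewise smooth, transformations. Our queries are isomorphism invariant and *domain independent*: adding an element whose facts all have weight zero does not change the answer. We prove that every analytic query of this kind that such a program computes is determined by homomorphism counts of bounded treedepth, and is therefore local. If the query is a polynomial of polynomially bounded degree, then the order on the data can be eliminated: a tame program with only a separate ordered sort of numbers computes the same query. Neither result uses a complexity assumption. Both fail without domain independence, since an ordered tame program computes an invariant polynomial that separates Cai–Fürer–Immerman graphs.

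## 1 Introduction

Soeteman, ten Cate, Funk, Kimelfeld, Lutz and Schönherr [25] introduced Neuro-Relational Programs as one language for relational queries and neural architectures. An NRP joins facts that carry real embeddings, sums the embeddings, and transforms them. They showed that ReLU-based NRPs with simple acceptance policies capture uniform TC⁰ over ordered classical databases.

The order is essential to this result, and row identifiers or positional encodings supply one in practice. Its effect on expressive power is poorly understood. Without an order, languages with aggregation express only local queries [15]. With an order, proving that ReLU-based NRPs cannot test connectivity would separate uniform TC⁰ from logarithmic space. The same obstacle arises for SQL [16] and for Lara [3]. So which isomorphism-invariant queries does an order add?

We answer this question for large classes of queries on the embeddings themselves. Many such queries are analytic in the weights. Examples are the outputs of smooth graph neural networks, resolvents of matrices, and probabilities of Boolean queries. They are often also domain independent, meaning that padding the input with zeros has no effect. Analyticity is a condition on the query only. The program may use any tame transformations, including ReLU, comparisons, division, exponentials and rounding. We establish that:

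- A domain-independent *analytic* query computed exactly by an ordered tame program has a Taylor series of bounded treedepth. It is therefore local, with a radius that depends only on the program and the signature (Section 4).
- A domain-independent *polynomial* query of polynomially bounded degree is computed by an ordered tame program if and only if it is computed by a tame program that orders only a separate sort of numbers (Section 5).
- Both statements fail without domain independence, already for polynomial queries (Section 6).

For example, an order on the data never helps a tame program with a number sort to compute exact query probabilities on tuple-independent databases. The safe-plan dichotomy for self-join-free conjunctive queries also holds unconditionally for ordered tame programs.

The closest work is that of Dwivedi, Pago and Seppelt [13]. They show that *symmetric* arithmetic formulas of polynomial orbit size compute exactly the linear combinations of homomorphism polynomials of bounded treedepth. We assume no symmetry of the computation, only of its result. Our first theorem combines two known techniques: the rank method of Limaye, Srinivasan and Tavenas [17], and the isolation of one pattern from a linear combination [7]. The second theorem recovers the value of a query from its values on structures that can be sorted canonically. The third uses a symmetric projection of low rank. To our knowledge, these two constructions and all three statements are new.

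## 2 Related Work

*Invariant logics.* Order-invariant first-order queries are Gaifman local [14]. With arbitrary numerical predicates they are local with polylogarithmic radius, which Anderson et al. [2] derive from lower bounds for AC⁰. Rossman [22] derives treedepth bounds from such lower bounds. We follow the same plan with algebraic lower bounds, which tolerate summation. Soeteman, Benedikt, Grohe and ten Cate [24] study message-passing classifiers that are invariant under real-valued node identifiers.

*Algebraic lower bounds.* Lemma A.2 adapts the argument of [17], which builds on [21], and the prefix matrix in Appendix A.3 is also from [17]. Removing non-polynomial gates by Taylor expansion goes back to Strassen [26]. Saha et al. [23] apply that idea to transformers.

*Symmetric computation.* Dawar, Pago and Seppelt [10] relate symmetric circuits to treewidth. The later paper [13] also proves completeness results for linear combinations of homomorphism polynomials, and a conditional equivalence of symmetric and general circuits for single patterns. Bläser and Jindal [4] show that an easy symmetric polynomial is an easy function of the elementary symmetric polynomials. That result concerns unary data, which can be sorted directly. Our sortable structures are variants of the Ehrenfeucht–Fraïssé unravelling [1].

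## 3 Programs and Queries

*Weighted structures.* Fix a finite signature with arities between $1$ and $a$. A weighted structure $X$ on $[n]$ assigns a real number $X_R(\bar x)$ to every relation symbol $R$ and every tuple $\bar x$ of matching length. These structures form a vector space $W_n$. We regard $X$ as an embedded database that contains all facts over $[n]$, with their weights as embeddings. Vector embeddings correspond to several relations, and weight zero plays the role of an absent fact.

*Queries.* A *query* is a family of functions $Q_n:\Omega_n\to\mathbb R$, where $\Omega_n\subseteq W_n$ is open and star-shaped around $0$. Both $\Omega_n$ and $Q_n$ must be invariant under permutations of $[n]$. A query is

- *analytic* if every $Q_n$ is real-analytic;
- *polynomial* if $\Omega_n=W_n$ and $Q_n$ is a polynomial of degree $n^{O(1)}$;
- *domain independent* if $Q_{n+1}(X\oplus0)=Q_n(X)$ for all $X$ near $0$, where $X\oplus 0$ extends $X$ by zero weights.

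**Example 3.1.** The following queries are analytic and domain independent.

1. The output $\sum_x h_L(x)$ of the network $h_{i+1}(x)=\tanh\big(\sum_yE(x,y)h_i(y)\big)$, with inputs $E$ and $h_0$.
2. The resolvent trace $\operatorname{tr}(I-X)^{-1}-n$, on matrices of spectral radius below $1$.
3. For an isomorphism-invariant Boolean query $\varphi$ on classical databases, the probability $\Pr_\varphi(X)$ that $\varphi$ holds when facts are drawn independently with probabilities $X$. This function extends to a multilinear polynomial, so it is a polynomial query.

*Tame transformations.* A function $\mu:\mathbb R^p\to\mathbb R$ is *tame* if, for every $r$, there are countably many closed sets covering $\mathbb R^p$, on each of which $\mu$ agrees with some $C^r$ function $\mathbb R^p\to\mathbb R$. Smooth functions, ReLU, the Heaviside function and the floor function are tame. So are division and $\log|\cdot|$, with value $0$ where undefined. Tame functions are closed under composition.

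*Programs.* Embedding values of NRPs translate to terms of a counting logic, and back [25, Section 6.2]. The translation handles a transformation one coordinate at a time, so it applies equally to tame transformations. We work directly with the terms:

$$\theta ::= \mathbf 1_{x=y}\mid \mathbf 1_{x\le y}\mid R(\bar x)\mid \mu(\theta_1,\dots,\theta_p)\mid \textstyle\sum_x\theta \qquad(\mu\text{ tame}).$$

An *ordered tame program* is a closed term. An *order-free tame program* is a closed term with two sorts of variables, each ranging over its own copy of $[n]$. Relation symbols apply only to *element* variables, $\le$ applies only to *number* variables, and equality stays within a sort. This is the usual arrangement in first-order logic with counting. It amounts to running an NRP on the disjoint union of an unordered database and a linear order of the same size.

*Shorthand notations.* First-order conditions on comparisons of terms are expressible by sums and Heaviside functions. Hence so are mean and maximum aggregation. A product $\prod_x\theta$ is obtained from $\exp\sum_x\log|\theta|$ and the numbers of zero and negative factors.

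Programs may also use *tables*, that is, arbitrary real arrays $T_n(\bar x)$ indexed by the ordered sort. Indeed, $n$ and the positions of $\bar x$ are sums, and every function supported on an integer lattice is tame. Our results therefore cover arbitrary built-in relations and fixed positional encodings.

## 4 Analytic Queries and Treedepth

### 4.1 Homomorphism Expansions

A *pattern* $H$ is a finite multiset of atoms $R(\bar v)$, and $V(H)$ is the set of vertices that occur in them. Put

$$\hom(H,X)=\sum_{h:V(H)\to[n]}\ \prod_{R(\bar v)\in H}X_R(h(\bar v)).$$

The Gaifman graph of $H$ joins vertices that share an atom, and $\operatorname{td}(H)$ is its *treedepth*. Recall that the empty graph has treedepth $0$, that a connected graph $G$ has treedepth $1+\min_v\operatorname{td}(G-v)$, and that otherwise one takes the maximum over components [19].

Write $Q_n^{(D)}$ for the homogeneous part of degree $D$ in the Taylor series of $Q_n$ at $0$. A program computes $Q$ *somewhere* if, for every $n$, it agrees with $Q_n$ on a dense subset of some nonempty open subset of $\Omega_n$. Agreement on the rational points of an arbitrarily small ball is enough.

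**Theorem 4.1.** *For every ordered tame program $\Pi$ there is a number $q$ such that the following holds for each analytic query $Q$ that $\Pi$ computes somewhere.*

1. *For every $D$ and all sufficiently large $n$, the polynomial $Q_n^{(D)}$ is a linear combination of polynomials $\hom(H,\cdot)$ with $\operatorname{td}(H)\le q$.*
2. *If $Q$ is domain independent, then there are reals $c_H$ such that, for all $n$ and $D$,*
$$Q_n^{(D)}=\sum_{|H|=D,\ \operatorname{td}(H)\le q}c_H\hom(H,\cdot).$$

*If sums are nested to depth $s$ in $\Pi$, and transformations to depth $\Delta$, then one can take $q\le a(16s+16)^{2^\Delta}$.*

The proof is in Appendix A. On some open set the program is smooth, and there its higher derivatives form matrices of small rank. Analyticity carries this rank bound to the origin, where the query is fully symmetric. At the origin each pattern can be isolated, and a pattern with a long path yields a matrix of large rank.

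### 4.2 Locality

Distances in a weighted structure are measured in the Gaifman graph of its nonzero tuples. A query is *Hanf local* with radius $r$ if $Q_n(X)=Q_n(X')$ whenever $X,X'\in\Omega_n$ and some bijection matches elements with isomorphic pointed, weighted $r$-neighborhoods.

**Corollary 4.2.** *Let $Q$ be a domain-independent analytic query computed somewhere by an ordered tame program, and let $q$ be as in Theorem 4.1. Then $Q_n(X)$ is determined by the values $\hom(H,X)$ with $\operatorname{td}(H)\le q$. In particular, $Q$ is Hanf local with radius $2^q$.*

*Proof.* Suppose these values agree on $X$ and $X'$. Then $t\mapsto Q_n(tX)$ and $t\mapsto Q_n(tX')$ have the same Taylor series at $0$. Both are analytic on a neighborhood of $[0,1]$, so they agree at $1$.

Homomorphism counts multiply over components. A connected pattern of treedepth at most $q$ has diameter below $2^q$. Its count is therefore a sum, over the images of one vertex, of numbers determined by the $2^q$-neighborhood of that image. ∎

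**Remark 4.3.** For an equivariant query $Q(X,\bar x)$ with free variables and otherwise the same hypotheses, apply Theorem 4.1 to $\sum_{\bar x}U(\bar x)Q(X,\bar x)$, where $U$ is a fresh relation. Only patterns with exactly one $U$-atom contribute. Taking $U$ to be the indicator of a tuple gives Gaifman locality: two tuples of one structure with isomorphic $2^q$-neighborhoods receive the same value.

Ordinary locality arguments now apply in the presence of an order. For instance, the resolvent trace distinguishes two directed $m$-cycles from one $2m$-cycle when all edges have weight $1/2$. Hence no ordered tame program inverts matrices. The corresponding question for Lara is raised in [3]. Our model covers tame functions on values, but not operations that turn values into keys.

A conjunctive query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

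**Corollary 4.4.** *Let $\varphi$ be an isomorphism-invariant Boolean query, and consider weights in $[0,1]$.*

1. *If an ordered tame program computes $\Pr_\varphi$, then $\varphi$ is Hanf local.*
2. *If $\varphi$ is a conjunctive query without self-joins or constants, then an ordered tame program computes $\Pr_\varphi$ if and only if $\varphi$ is hierarchical.*

## 5 Polynomial Queries and Order-Free Programs

Locality limits the information that a query uses. It does not yet give an order-free program, since the expansion of $Q_n$ may contain exponentially many patterns with unrelated coefficients. For polynomial queries such a program exists nonetheless.

**Theorem 5.1.** *Let $Q$ be a domain-independent polynomial query. Over structures with weights in a fixed interval that has nonempty interior and contains $0$:*

<p align="center"><i>Q is computed by an ordered tame program &emsp; iff &emsp; Q is computed by an order-free tame program.</i></p>

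By Example 3.1, the theorem applies to the probability of every isomorphism-invariant Boolean query.

The order-free program runs the ordered one on polynomially many auxiliary structures, defined as follows. A *template* $Z$ is a finite undirected graph with a loop at every vertex, together with a level $\operatorname{lev}(b)\ge1$ for each vertex $b$. The structure $X\ltimes Z$ has the elements $(b,\bar x)$ with $b\in Z$ and $\bar x\in[n]^{\operatorname{lev}(b)}$. A tuple $((b_1,\bar x_1),\dots,(b_r,\bar x_r))$ has $R$-weight

$$X_R(\operatorname{last}\bar x_1,\dots,\operatorname{last}\bar x_r)$$

if the $b_i$ are pairwise adjacent and the $\bar x_i$ are pairwise comparable in the prefix order. Otherwise its weight is $0$.

If the levels are bounded, then $X\ltimes Z$ is built on a tree of bounded height. An order-free program can sort this tree and so produce a copy of $X\ltimes Z$ on the number sort. A single such structure generally has the wrong homomorphism counts, but a signed combination has the right ones.

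**Proposition 5.2.** *For every $q$ there is a constant $c$ with the following property. For every $D\ge2$ there are templates $Z_1,\dots,Z_m$ and reals $\alpha_1,\dots,\alpha_m$ such that*

$$\hom(H,X)=\sum_{j=1}^m\alpha_j\hom(H,X\ltimes Z_j)$$

*for all $X$ and all patterns $H$ with $|H|\le D$ and $\operatorname{td}(H)\le q$. Here $m\le D^c$, and each template has at most $D^c$ vertices and levels at most $c$.*

The coefficients do not depend on $H$. The identity therefore extends to the truncated expansion of $Q$, without any knowledge of the $c_H$. For analytic queries the same construction gives an approximation.

**Theorem 5.3.** *Let $Q$ be a domain-independent analytic query that an ordered tame program computes near $0$ for every $n$. Fix an integer $e\ge 1$ and positive sequences $B_n$ and $\varepsilon_n$. Then some order-free tame program is within $\varepsilon_n$ of the degree-$n^e$ Taylor polynomial of $Q_n$ on all structures with weights in $[-B_n,B_n]$.*

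Appendix B proves these three statements.

## 6 Moving Beyond the Hypotheses

Tameness is needed for locality. Let $\iota$ map tuples of reals injectively into a set that is linearly independent over $\mathbb Q$. The sum of $\iota(R,\bar x,X_R(\bar x))$ over all facts determines $X$. Ordered programs with arbitrary transformations therefore compute every query.

Analyticity is needed as well. An ordered tame program can encode $n$ and the set of nonzero facts as integers and look up any property of them. Connectivity of the nonzero facts is thus computable. It is domain independent but not local.

The role of domain independence is less apparent, since Theorem 4.1(1) holds without it. However, an order can be exploited in Taylor terms whose degree grows with $n$.

**Theorem 6.1.** *There is a polynomial query, over one unary and one binary relation, that an ordered tame program computes on all inputs and that has the following properties.*

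1. *It is not Hanf local.*
2. *For every $p$, it separates two structures on which Duplicator wins the bijective $p$-pebble game. Hence no order-free program computes it, even with arbitrary transformations.*

The unary weights define a matrix $M$ that is polynomial, equivariant and always of small rank. When the right number of weights coincide, $M$ is a multiple of the projection onto the differences between elements of equal weight. The query counts homomorphisms into $MXM$. With an order, a program can choose a basis of the range of $M$ and count by brute force. Details are in Appendix C.

## 7 Conclusion

In tame programs, an order adds no non-local analytic queries that are domain independent. Given a number sort, it adds no domain-independent polynomial queries at all. These results concern exact computation on real or rational weights of unbounded precision, and they imply no lower bound for Boolean TC⁰.

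Three questions remain. We do not know whether Theorem 5.1 holds exactly for all domain-independent analytic queries. We do not know whether the doubly exponential bound on $q$ is necessary. Finally, Theorem 6.1 rules out a constant locality radius without domain independence, but leaves room for a slowly growing one, as in [2].

## A Proofs for Section 4

### A.1 Smooth Regions

Call an open set $U\subseteq W_n$ *$D$-smooth* for a term if two conditions hold on $U$ under every assignment of the variables. First, every subterm is a $C^D$ function of $X$. Second, every subterm $\mu(\theta_1,\dots,\theta_p)$ equals $\psi(\theta_1,\dots,\theta_p)$ for some $C^D$ function $\psi$, which may depend on the assignment.

**Lemma A.1.** *For every term and every $D$, each nonempty open subset of $W_n$ contains a nonempty $D$-smooth set.*

*Proof.* Process the finitely many pairs of a subterm and an assignment from the bottom up, shrinking $U$ along the way. Only transformations need attention. Their argument map $g:U\to\mathbb R^p$ is already $C^D$. The preimages under $g$ of the closed sets witnessing tameness are closed in $U$ and cover it. By Baire's theorem one of them has nonempty interior, and we replace $U$ by that interior. ∎

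### A.2 Derivatives Have Small Rank

Let $k\ge1$ and $\ell=\lfloor\sqrt2\,k\rfloor$. A *$(D,k)$-test* consists of $D$ families of directions in $W_n$. Each index $i\in[D]$ is of one of three kinds:

- *positive*, with a family indexed by $\{0,1\}^k$;
- *negative*, with a family indexed by $\{0,1\}^\ell$;
- *neutral*, with a single direction.

For $S\subseteq[D]$, let $\|S\|$ be the number of its non-neutral indices. The matrix $M_S(f)$ has a row for each choice of directions at the positive indices of $S$, and a column for each choice at the negative ones. Its entry is the derivative of $f$, taken once along the chosen direction for each $i\in S$.

The *relative rank* of a matrix is $\rho=\operatorname{rank}/\sqrt{\text{rows}\cdot\text{columns}}$. It is subadditive and is multiplicative under Kronecker products. Also,

$$\rho\le\sqrt{\frac{\min(\text{rows},\text{columns})}{\max(\text{rows},\text{columns})}}\le1.\tag{1}$$

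**Lemma A.2.** *Let $\theta$ have sum depth $s$ and transformation depth $\Delta$, and let $K\ge1$ be an integer. Put $d_0=2$ and $d_{j+1}=4Kd_j^2$. For every $D$ there is a constant $C$, depending only on $\theta$, $K$ and $D$, such that*

$$\rho(M_S(\theta))\le C\,n^s\,2^{-Kk}$$

*for every $(D,k)$-test, every $S$ with $\|S\|\ge d_\Delta$, every assignment, and every point of a $D$-smooth set.*

*Proof.* We use induction on $\theta$. Atoms are constant or linear, so their derivatives of order at least $2$ vanish. A sum $\sum_x$ costs a factor $n$, by subadditivity.

For $\theta=\psi(\theta_1,\dots,\theta_p)$, the chain rule gives

$$M_S(\theta)=\sum_{\pi}\ \sum_{j:\pi\to[p]}\psi_j\cdot\bigotimes_{B\in\pi}M_B(\theta_{j(B)}).$$

Here $\pi$ ranges over the partitions of $S$. The scalar $\psi_j$ is a partial derivative of $\psi$, the same for all entries. The number of summands is bounded in terms of $D$ and $p$, so it suffices to bound one summand. Write $d=d_{\Delta-1}$.

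If some block has $\|B\|\ge d$, apply the induction hypothesis to that block and (1) to the others.

Otherwise, at least $4Kd$ blocks satisfy $1\le\|B\|<d$. Suppose such a block has $u$ positive and $v$ negative indices. Since $u^2-2v^2$ is a nonzero integer,

$$|u-v\sqrt2|\ge\frac1{u+v\sqrt2}\ge\frac1{2d},\qquad\text{and so}\qquad|uk-v\ell|\ge\frac k{2d}-d.$$

By (1), the block has relative rank at most $2^{-k/(4d)+d/2}$. The product over $4Kd$ such blocks is at most $2^{2Kd^2}2^{-Kk}$. ∎

### A.3 Proof of Theorem 4.1

Put $K=2s+2$, $d=d_\Delta$ and $q=a(2d+1)$. Since $4Kd_{j+1}=(4Kd_j)^2$, we have $4Kd=(8K)^{2^\Delta}$. This gives the stated bound on $q$.

*Step 1: expansion.* The polynomial $Q_n^{(D)}$ is invariant, so it is a linear combination of orbit sums of monomials. A monomial is a multiset of facts, that is, a pattern. Its orbit sum is a positive multiple of the injective homomorphism count of that pattern, with a factor independent of $n$. Möbius inversion over vertex partitions [18] gives

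$$Q_n^{(D)}=\sum_{|G|=D}c_G\hom(G,\cdot),$$

where the sum is over isomorphism types. If $Q$ is domain independent, then the coefficient of a monomial does not depend on $n$, so one choice of the $c_G$ works for all $n$. For both parts of the theorem it thus suffices to show the following: if $n$ is large in terms of $\Pi$ and $D$, then $c_H\ne0$ implies $\operatorname{td}(H)\le q$.

*Step 2: rank at the origin.* By Lemma A.1 and continuity, $\Pi$ equals $Q_n$ on a nonempty $D$-smooth set. Fix a test with $d$ non-neutral indices. On that set, Lemma A.2 bounds the rank of $M_{[D]}(Q_n)$, so all larger minors vanish there. These minors are analytic on the connected set $\Omega_n$. They therefore vanish at $0$, and

$$\rho\big(M_{[D]}(Q_n)(0)\big)\le Cn^s2^{-Kk}.\tag{2}$$

*Step 3: isolating a pattern.* Let $c_H\ne0$, and let $H$ have the atoms $R_i(\bar v_i)$ for $i\in[D]$. Let $k$ be maximal with $aD(aD+1)2^{2k+1}\le n$. Then $n=O(4^k)$, where constants depend only on $\Pi$ and $D$. Let $\Gamma$ be the set of binary strings of length at most $2k$. Identify $V(H)\times\Gamma\times[aD+1]$ with a subset of $[n]$.

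Let $y_i:\Gamma^{|\bar v_i|}\to\mathbb R$ be arrays, and let $1\le t\le aD+1$. Define a direction $y_i^t\in W_n$ that is supported on the $R_i$-tuples whose first coordinates form $\bar v_i$ and whose third coordinates are at most $t$. On such a tuple, its value is $y_i$ applied to the second coordinates.

The derivative of $\hom(G,\cdot)$ along $y_1^t,\dots,y_D^t$ is a sum over bijections from the atoms of $G$ to $[D]$ and over maps $h:V(G)\to[n]$. A summand vanishes unless the first coordinate of $h$ sends each atom of $G$ to the matching atom of $H$. This map $V(G)\to V(H)$ is onto. If $|V(G)|=|V(H)|$, it is an isomorphism. The third coordinate of $h$ is unconstrained in $[t]$ and contributes the factor $t^{|V(G)|}$.

Hence the derivative of $Q_n$ at $0$ is a polynomial in $t$ of degree at most $aD$. Its coefficient of $t^{|V(H)|}$ is a fixed positive multiple of $c_H$ times

$$\operatorname{col}(y_1,\dots,y_D)=\sum_{p:V(H)\to\Gamma}\ \prod_iy_i(p(\bar v_i)).$$

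By interpolation, this coefficient is a fixed linear combination of the values at $t=1,\dots,aD+1$. Now let the $y_i$ range over families as in a test with $d$ non-neutral indices. By (2) and subadditivity, the resulting matrix of values of $\operatorname{col}$ has relative rank

$$O(4^{sk}2^{-Kk})=O(2^{-2k}).\tag{3}$$

*Step 4: there is no long path.* Suppose $H$ has distinct vertices $w_0,\dots,w_d$ and distinct atoms, say the first $d$, such that atom $i$ contains $w_{i-1}$ and $w_i$. Make the other indices neutral, with $y_i\equiv1$.

A choice of strings $\beta_1,\dots,\beta_d$ determines a concatenation $\sigma_+$ over the positive indices and a concatenation $\sigma_-$ over the negative ones. Declare $i$ positive if, after $i-1$ steps, $\sigma_+$ is not longer than $\sigma_-$. Otherwise declare it negative. Each new string is thus appended to a shortest side, and the two lengths never differ by more than $\ell\le2k$.

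Let $y_{i,\beta}$ depend only on the string $u$ at one position of $w_{i-1}$ and the string $u'$ at one position of $w_i$. Its value is $1$ if $u=\beta u'$ or $\beta=uu'$, and $0$ otherwise. For $i=1$ we also require $u$ to be empty.

In a nonzero summand of $\operatorname{col}$, the string $p(w_i)$ must be the part by which the longer concatenation exceeds the shorter after $i$ steps. Thus $\operatorname{col}$ equals $|\Gamma|^{|V(H)|-d-1}$ if one of $\sigma_+,\sigma_-$ is a prefix of the other, and $0$ otherwise. This matrix has full rank. Its relative rank is therefore at least $2^{-\ell/2}\ge2^{-k}$, which contradicts (3) for large $n$.

*Step 5: treedepth.* By Step 4, the incidence graph between the vertices and atoms of $H$ has no path on $2d+2$ nodes. A depth-first search forest shows that its treedepth is at most $2d+1$. Deleting one node of the incidence graph is simulated in the Gaifman graph by deleting at most $a$ vertices. Hence $\operatorname{td}(H)\le a(2d+1)=q$. ∎

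### A.4 Proof of Corollary 4.4

Part (1) follows from Corollary 4.2, because $\Pr_\varphi$ equals $\varphi$ on Boolean weights.

For part (2), a hierarchical query has a safe plan [8, 9]. This is a fixed expression built from products and $z\mapsto1-z$, and so it is a tame program.

For the converse, first consider $\varphi_0=\exists x\exists y\,(R(x)\wedge S(x,y)\wedge T(y))$. Take a disjoint union of even cycles with a fixed bipartition. Give $S$ weight $1$ on the edges, directed from left to right. Give $R$ weight $1/2$ on the left and $T$ weight $1/2$ on the right. Then $\varphi_0$ fails exactly when the drawn vertices form an independent set. A cycle of length $j$ has $L_j$ independent sets, where $L_j$ is the $j$-th Lucas number. Since $L_{2m}^2=L_{4m}+2$, the probability distinguishes two $2m$-cycles from one $4m$-cycle. So $\Pr_{\varphi_0}$ is not Hanf local, and no ordered tame program computes it.

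Any non-hierarchical $\varphi$ has variables $x,y$ and three atoms that contain, of these two, only $x$, both, and only $y$. Encode $R,S,T$ in these atoms, fixing their other variables to the least element. Give all facts of the remaining relations weight $1$. Since $\varphi$ has no self-joins, this turns a program for $\Pr_\varphi$ into one for $\Pr_{\varphi_0}$. ∎

## B Proofs for Section 5

### B.1 Exact Labelings

Let $G$ be a graph with a labeling $g:V(G)\to\{1,2,\dots\}$. For a template $Z$, let $N_Z(G,g)$ count the homomorphisms $f:G\to Z$ with $\operatorname{lev}\circ f=g$. Call an assignment of tuples $\bar x_v\in[n]^{g(v)}$ *admissible* if adjacent vertices receive prefix-comparable tuples.

For a pattern $H$ with Gaifman graph $G$, let $\hom_g(H,X)$ be the sum, over admissible assignments, of the product of the atom weights under the map $v\mapsto\operatorname{last}\bar x_v$. The definition of $X\ltimes Z$ gives

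$$\hom(H,X\ltimes Z)=\sum_gN_Z(G,g)\hom_g(H,X).\tag{4}$$

The labeling of the empty graph is *exact*. Any other labeling $g$ is exact if every component has exactly one vertex labeled $1$, and $g-1$ is exact after these vertices are deleted.

**Lemma B.1.** *If $g$ is exact, then $\hom_g(H,X)=\hom(H,X)$.*

*Proof.* We show that taking last entries is a bijection from admissible assignments to maps $V(G)\to[n]$. Within a component, all tuples share their first entry, and this entry is the whole tuple of the vertex labeled $1$. Remove that vertex and that entry. What remains is an arbitrary admissible assignment for $g-1$, so induction applies. ∎

### B.2 Proof of Proposition 5.2

Let $\phi$ be a real function on labeled connected graphs $(G,g)$. Call $\phi$ *attainable* if there are constants $J,c$ and the following objects:

- templates $Z_\nu$ for $\nu\in\mathbb N^J$, with levels at most $c$ and at most $(2+|\nu|_1)^c$ vertices;
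- polynomials $P_{G,g}$ of degree at most $c|V(G)|$ with $P_{G,g}(\nu)=N_{Z_\nu}(G,g)$;
- a curve $\lambda:(0,1)\to\mathbb R^J$ with $\lim_{\epsilon\to0}P_{G,g}(\lambda(\epsilon))=\phi(G,g)$ for all $(G,g)$.

Write $\bar\phi(G)=\sum_g\phi(G,g)$, which is a finite sum. The zero function is attainable, using the empty template.

**Lemma B.2.** *If $\phi$ and $\phi'$ are attainable, then so are:*

1. *every real linear combination of $\phi$ and $\phi'$;*
2. *the function $\phi(G,g)\,\bar\phi'(G)$;*
3. *the function $\phi^\wedge$ defined as follows. If $g^{-1}(1)=\{v\}$, then $\phi^\wedge(G,g)$ is the product of $\phi(F,g-1)$ over the components $F$ of $G-v$. Otherwise it is $0$.*

*Proof.* Let $Z$ and $Z'$ denote the two template families, with disjoint parameters.

(1) Take the disjoint union of $u$ copies of $Z$ and $u'$ copies of $Z'$, where $u,u'$ are new parameters. For connected $G$ the count is $uN_Z+u'N_{Z'}$. Along the curve, set $u,u'$ to the desired real coefficients.

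(2) Take the categorical product $Z\times Z'$, with the levels of the first factor. The count is $N_Z(G,g)\sum_{g'}N_{Z'}(G,g')$.

(3) Obtain $Z^{(j)}$ from $Z$ by raising all levels by one and adding $j$ vertices of level $1$ that are adjacent to every vertex. Take $u$ copies of $Z^{(j)}$ and $u'$ copies of $Z^{(0)}$. With $U=g^{-1}(1)$, the count is

$$\big(uj^{|U|}+u'\,\mathbf 1_{U=\emptyset}\big)\prod_FN_Z(F,g-1),$$

where $F$ ranges over the components of $G-U$. Along the curve, set $j=\epsilon$, $u=1/\epsilon$ and $u'=-1/\epsilon$. The first factor tends to $1$ if $|U|=1$, and to $0$ otherwise.

In each case the bounds on levels, size and degree hold with a larger constant. ∎

We use the following fact [5], which also follows from the finiteness of the obstruction sets for treedepth [12]. For every $q$ there is a number $r(q)$ such that each connected graph $G$ of treedepth $q$ has at most $r(q)$ vertices $v$ with $\operatorname{td}(G-v)<q$.

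**Lemma B.3.** *For every $q$ there is an attainable $\phi_q$ that vanishes on inexact labelings and satisfies $\bar\phi_q(G)=\mathbf 1_{\operatorname{td}(G)\le q}$.*

*Proof.* Put $\phi_0=0$. Given $\phi_{q-1}$, let $\psi=\phi_{q-1}^\wedge$. It vanishes on inexact labelings, and

$$\bar\psi(G)=\#\{v:\operatorname{td}(G-v)\le q-1\}.$$

This number is $0$ if $\operatorname{td}(G)>q$, and it lies between $1$ and $r(q)$ if $\operatorname{td}(G)=q$. Choose a polynomial $p$ with $j\,p(j)=1$ for $j=1,\dots,r(q)$, and put

$$\phi_q=\phi_{q-1}+\psi\cdot p(\bar\psi)\cdot(1-\bar\phi_{q-1}).$$

This function is attainable by Lemma B.2, and it vanishes on inexact labelings. Summed over $g$, the second summand is $1$ if $\operatorname{td}(G)=q$ and $0$ otherwise. ∎

To prove the proposition, take $J$, $c$, $Z_\nu$ and $P$ for $\phi_q$. Extend $P$ and $\phi_q$ multiplicatively to disconnected graphs, with value $1$ on the empty graph. The counts $N_Z$ are multiplicative too, so all the properties above persist.

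Let $\mathbf P(\lambda)$ be the finite vector of the values $P_{G,g}(\lambda)$ with $|V(G)|\le aD$ and labels at most $c$. Its entries have degree at most $L=caD$. By interpolation, each $\mathbf P(\lambda)$ lies in the span of the vectors $\mathbf P(\nu)$ with $\nu\in\{0,\dots,L\}^J$. This span is closed, so it contains the limit along the curve. Hence there are reals $\alpha_\nu$ with

$$\phi_q(G,g)=\sum_\nu\alpha_\nu N_{Z_\nu}(G,g)\qquad\text{whenever }|V(G)|\le aD.$$

Let $|H|\le D$ and $\operatorname{td}(H)\le q$. By (4) and Lemmas B.1 and B.3,

$$\sum_\nu\alpha_\nu\hom(H,X\ltimes Z_\nu)=\sum_g\phi_q(G,g)\hom_g(H,X)=\hom(H,X).$$

The number and the sizes of these templates are polynomial in $D$. ∎

### B.3 Sorting Without an Order

**Lemma B.4.** *Let $\Lambda(x_1,\dots,x_c)$ be a tuple of order-free terms with free element variables. There is a tuple $\Lambda^*(i_1,\dots,i_c)$ of order-free terms with free number variables such that, on every structure, $\Lambda^*=\Lambda\circ\pi$ for some automorphism $\pi$ of the prefix tree $[n]^{\le c}$.*

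*Proof.* Start with $\Lambda_c=\Lambda$, and replace the variables from right to left. Suppose $\Lambda_j(\bar x,x;\bar\imath)$ is given, where $|\bar x|=j-1$. For fixed $\bar x$, compare elements $x$ lexicographically by their arrays $\Lambda_j(\bar x,x;\cdot)$. This comparison is order-free, since the arrays are indexed by numbers. Let $\operatorname{lo}(x)$ count the elements with a smaller array, and let $\operatorname{eq}(x)$ count those with an equal one. Put

$$\Lambda_{j-1}(\bar x;i,\bar\imath)=\sum_x\frac{\mathbf 1_{\operatorname{lo}(x)<i\le\operatorname{lo}(x)+\operatorname{eq}(x)}}{\operatorname{eq}(x)}\,\Lambda_j(\bar x,x;\bar\imath).$$

This lists the arrays in sorted order, with multiplicities. It therefore permutes the subtrees below each node $\bar x$. Take $\Lambda^*=\Lambda_0$. ∎

### B.4 Proofs of Theorems 5.1 and 5.3

An ordered program simulates an order-free one by using elements as numbers. For the converse, let the ordered program $\Pi$ compute $Q$. We may assume $n\ge2$, since the polynomial $Q_1$ is a single transformation.

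Let $D=n^{O(1)}$ be an upper bound on the degree of $Q_n$, with $D\ge2$. Write $Q^{\le D}=\sum_{|H|\le D}c_H\hom(H,\cdot)$ for the truncation of the expansion in Theorem 4.1(2). This expression is defined on structures of all sizes and is unaffected by zero padding. Proposition 5.2 gives

$$Q_n(X)=Q^{\le D}(X)=\sum_j\alpha_jQ^{\le D}(Y_j),$$

where $Y_j$ is $X\ltimes Z_j$ padded with zeros to a common size $N=n^p$, for a constant $p$.

The polynomial $z\mapsto Q_N(zY)$ has degree $n^{O(1)}$. The value $Q^{\le D}(Y)$ is the sum of its coefficients of degree at most $D$. Interpolation gives polynomially many nodes $z_t\in[0,1]$ and reals $\beta_t$, independent of $Y$, such that

$$Q_n(X)=\sum_{j,t}\alpha_j\beta_t\,Q_N(z_tY_j).\tag{5}$$

All weights of $z_tY_j$ lie in the given interval, so $\Pi$ computes these values.

It remains to evaluate (5) without an order on the elements. Let $c$ bound the levels. Let $\Lambda(x_1,\dots,x_c)$ list the weights of all atoms over $x_1,\dots,x_c$. Each weight of $Y_j$ is either $0$ or one entry of $\Lambda$ at one leaf of $[n]^{\le c}$, and the choice does not depend on $X$. If we replace $\Lambda$ by the tuple $\Lambda^*$ of Lemma B.4, we obtain a structure $Y_j^*$ that is isomorphic to $Y_j$ via $(b,\bar\imath)\mapsto(b,\pi(\bar\imath))$.

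Code $j$, $t$ and the elements of $Y_j^*$ by tuples of numbers. Tables supply $\alpha_j$, $\beta_t$, $z_t$ and the choice of entries, so the weights of $z_tY_j^*$ are order-free terms. Substitute them into $\Pi$, replacing each variable by a $p$-tuple of number variables under the lexicographic order. Since $Q$ is isomorphism invariant, the result is $Q_N(z_tY_j)$. Summing as in (5) proves Theorem 5.1.

For Theorem 5.3, take $D=n^e$ and interpolate $z\mapsto Q_N(zY)$ at the nodes $0,\delta,\dots,D\delta$. As $\delta\to0$, the interpolating polynomial tends to the Taylor polynomial of degree $D$, uniformly for bounded $Y$. Its value at $1$ is a linear combination of the values at the nodes, and it tends to $Q^{\le D}(Y)$. For each $n$, choose $\delta$ so small that all scaled inputs lie in the region where $\Pi$ is correct and the total error is at most $\varepsilon_n$. The same program, with these tables, proves the theorem. ∎

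## C Proofs for Section 6

*The query.* For $m\ge3$, let $H_m$ be the clique $K_m$ with each edge subdivided $m$ times. Orient its edges arbitrarily to view it as a pattern. Put $k_m=\sum_v(2^{\deg v-1}-1)$. Given $n$, take the largest $m$ with

$$k_m^{\,k_m+2|E(H_m)|}\le n,$$

and write $H=H_m$ and $k=k_m$. If there is no such $m$, put $Q_n=0$.

Let $w$ be the unary weights and $X$ the binary ones. Let $V$ be the $n\times(n-k)$ matrix with entries $w_i^j$ for $0\le j<n-k$. Define

$$\gamma=\det(V^\top V),\qquad M=\gamma I-V\operatorname{adj}(V^\top V)V^\top,\qquad Q_n(w,X)=\hom(H,MXM).$$

Permuting the elements permutes the rows of $V$ and conjugates $M$. So $Q_n$ is an invariant polynomial, and its degree is $n^{O(1)}$.

If $w$ has fewer than $n-k$ distinct values, then $\gamma=0$. The columns of the adjugate then lie in $\ker V^\top V=\ker V$, so $M=0$. Otherwise $\gamma>0$ and $M=\gamma P$, where $P$ is the orthogonal projection onto the $k$-dimensional space $\ker V^\top$.

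*The program.* The program counts the distinct values and returns $0$ in the first case. In the second case it uses the order to select a set $S$ of $n-k$ elements with distinct values. Let $\ell_j$, for $j\in S$, be the Lagrange polynomials for these values. Let $L=(\ell_j(w_i))_{i\notin S,\,j\in S}$, and let $V_S$ consist of the rows of $V$ in $S$. Listing $S$ first, we have

$$V=\begin{pmatrix}I\\L\end{pmatrix}V_S,\qquad\text{and we put}\qquad B=\begin{pmatrix}-L^\top\\I\end{pmatrix}.$$

The columns of $B$ form a basis of $\ker V^\top$. Since $\det(I+L^\top L)=\det(I+LL^\top)$, we have $\gamma=\det(V_S)^2\det(B^\top B)$. Hence

$$M=\det(V_S)^2\,B\operatorname{adj}(B^\top B)B^\top.$$

The entries of $L$ and the Vandermonde determinant $\det V_S$ are products of explicit factors. Each entry of the $k\times k$ adjugate is a signed sum of at most $k!\le n$ products. The program can thus compute a $k\times k$ matrix $C$ with $MXM=BCB^\top$. Finally,

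$$\hom(H,BCB^\top)=\sum_\eta\ \prod_{e=(u,v)}C_{\eta(u,e),\eta(v,e)}\ \prod_u\ \sum_{i\in[n]}\ \prod_{e\ni u}B_{i,\eta(u,e)},$$

where $\eta$ ranges over the $k^{2|E(H)|}\le n$ maps from vertex–edge incidences to $[k]$. Altogether this is a constant number of nested sums and products. Their index sets are definable or given by tables, so $Q$ is computed by an ordered tame program.

*The two structures.* We use the construction of Cai, Fürer and Immerman [6], in the form given in [20]. For each vertex $v$ of $H$, create a class $C_v$ whose elements are the even subsets of the edges at $v$. Pad the domain with singleton classes to size $n$. Let $w$ be constant on each class and different on different classes. Then $w$ has exactly $n-k$ distinct values. So $\gamma>0$, and $P$ subtracts the mean within each class.

Put $\chi_e(A)=-1$ if $e\in A$, and $\chi_e(A)=1$ otherwise. For an edge $e=\{u,v\}$ and elements $A\in C_u$ and $A'\in C_v$, let

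$$X^\pm(A,A')=\tfrac12\big(1+s_e\chi_e(A)\chi_e(A')\big).$$

Here $s_e=1$, except that $s_{e_0}=\pm1$ for one fixed edge $e_0$. All other binary weights are $0$.

Every vertex has degree at least $2$, so $\chi_e$ sums to zero on the class of each endpoint of $e$. The corresponding entries of $PX^\pm P$ are therefore $\frac12s_e\chi_e(A)\chi_e(A')$. Grouping maps by the classes they visit gives

$$\hom(H,PX^\pm P)=\sum_f(\pm1)^{|f^{-1}(e_0)|}\,\omega_f,\qquad\omega_f=2^{-|E(H)|}\prod_u\ \sum_{A\in C_{f(u)}}\ \prod_{e\ni u}\chi_{f(e)}(A),$$

where $f$ ranges over the endomorphisms of the undirected graph $H$. Each inner sum is the sum of a character over the group $C_{f(u)}$, so $\omega_f\ge0$. For the identity all these characters are trivial, so $\omega_{\mathrm{id}}>0$. Hence $Q_n(w,X^+)>Q_n(w,X^-)$.

*Indistinguishability.* We use two standard facts about this construction over a connected base graph [6, 11, 20].

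First, a class-preserving isomorphism moves the negative sign from $e_0$ to any other edge. Fix a radius $r$ and let $m$ be large. For each $v$, move the sign to an edge at distance more than $r$ from $v$. This gives a bijection on $C_v$ that preserves $r$-neighborhoods between $(w,X^+)$ and $(w,X^-)$. So $Q$ is not Hanf local.

Second, if the treewidth of the base graph is large enough in terms of $p$, then Duplicator wins the bijective $p$-pebble game using class-preserving bijections. The treewidth of $H_m$ is $m-1$. By induction on terms, an order-free term with $p$ element variables takes equal values at winning positions, whatever its transformations are. So no order-free program computes $Q$. ∎
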